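# A Short Proof That Pairwise Learning Reaches Statistical Accuracy at Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In pairwise learning, $n$ training samples generate about $n^2$ loss terms. Gu, Huo, and Huang (2019) showed that their adaptive doubly stochastic gradient algorithm (AdaDSG) nevertheless reaches the statistical accuracy of the training set with $\mathcal{O}(n)$ gradient evaluations. We give a short, self-contained proof of their theorem, including its explicit constant. The established analysis controls the shrinking regularizer by estimating the norm of a random minimizer. We remove that estimate: to compare the expected optimal values of two stages, it is enough to evaluate the risk at the shorter of two vectors. One telescoping sum then handles the inner solver. The proof uses the same algorithm and hypotheses, gives a slightly smaller bound, and covers every $n$ with integer iteration counts.

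## Introduction

In AUC maximization, bipartite ranking and metric learning, a model is scored on two samples at a time. The empirical risk then has quadratically many terms, and even one exact gradient can be expensive. The AdaDSG algorithm of Gu, Huo, and Huang (2019), hereafter GHH, avoids this cost. It takes stochastic gradient steps on a small subsample, doubles the subsample, lowers the regularization weight, and continues from the current point.

The main result of GHH, their Theorem 5, states that the expected optimization error reaches the statistical accuracy $V_n=1/\sqrt n$ within

$$
\max\left\{\sqrt n\,\frac{2\sqrt2}{\sqrt2-1},\ \frac{2\bar c n}{c}\right\}
\frac{L\left(5+\left(1-\frac1{\sqrt2}\right)\frac c2\|w^*\|^2\right)}{c\sqrt2}
\tag{1}
$$

gradient evaluations. Here $L$, $\bar c$ and $c$ are the smoothness, variance and regularization constants, and $w^*$ minimizes the expected risk.

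The delicate point is that the sample and the regularizer change together. A direct comparison of two consecutive problems leaves a term involving the squared norm of the new empirical minimizer. This vector is random and needs an estimate of its own. We derive a deterministic inequality first and bring in the new sample afterwards, so the term never appears.

Table 1 compares the two routes. GHH defer their proofs to an appendix that was not available to us. Our description relies on their stated intermediate results and on the univariate analysis that those results follow.

**Table 1: Two routes to the bound (1).**

| Step | Established route | This paper |
|---|---|---|
| Warm start | Compare two random problems at an empirical minimizer | Compare two expected optimal values |
| Shrinking regularizer | Separate bound $4/c+\lVert w^*\rVert^2$ on that minimizer's squared norm | No such bound needed |
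| Inner solver | Maximum of a distance term and an objective term | Objective values only |
| Total cost under doubling | Two geometric series and a maximum | One geometric series |

**Contributions.** This paper contributes the following.

1. We prove the warm-start bound in a few lines, without estimating or even introducing an empirical minimizer (Theorem 1).
2. We combine it with a standard descent calculation, given in full, to prove (1). The proof invokes no lemma of GHH and no outside convergence theorem.
3. The constant $5$ in (1) becomes $2+\sqrt2$ when every stage doubles the sample, and $2+2\sqrt2$ for arbitrary $n$. Both bounds account for rounding (Theorem 2).

**Organization.** We first review related work and fix the learning problem. Next we study the statistical accuracy across a change of stage. We then recall AdaDSG, state its complexity, and conclude. The Appendix contains the three proofs.

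## Related Work

AdaDSG places a stochastic gradient solver inside an adaptive sample size scheme. We review the analyses of these two components in turn.

### Doubly Stochastic Optimization

Given the data, sampling a pair is ordinary stochastic gradient descent on a finite sum. Lemma 1 of GHH has the two-branch form of the classical bound of Nemirovski et al. (2009), which tracks the distance to the minimizer. We instead track objective values through the inequality of Polyak (1963), and telescope after multiplying by $(t+1)^2$. This technique is taken from Karimi, Nutini, and Schmidt (2016), and we claim no novelty for it.

Lei, Ledent, and Kloft (2020) and Yang et al. (2021) analyze pairwise stochastic gradient methods through algorithmic stability. The latter obtain excess expected risk $\mathcal O(1/\sqrt n)$ in $\mathcal O(n)$ steps for smooth, convex, Lipschitz losses. These results concern other algorithms and another error measure, and do not give (1).

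### Adaptive Sample Size Algorithms

Daneshmand, Lucchi, and Hofmann (2016) proposed growing the sample during optimization. Mokhtari and Ribeiro (2016, 2017) used a regularizer proportional to the statistical accuracy, and GHH carried their scheme over to pairwise losses. Our induction over stages is the one used in these papers. The norm estimate that we remove is Lemma 7 of Mokhtari and Ribeiro (2016). It is visible in Theorem 3 of GHH as the factor $4/c+\|w^*\|^2$.

Later warm-start bounds treat a fixed strongly convex loss (Jin and Mokhtari, 2021), a fixed regularization weight (AlQuabeh and Abdurahimov, 2022), or no regularizer (AlQuabeh, AlBreiki, and Azizov, 2022). The shrinking regularizer behind (1) does not arise in those settings.

Our warm-start argument combines two familiar facts. An expected empirical optimum is at most the population optimum (see, *e.g.*, Mak, Morton, and Wood, 1999). Also, under a norm penalty, nothing is gained by choosing a vector longer than an unpenalized minimizer.

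## Generalized Pairwise Learning Problem

Let $z_1,\dots,z_n$ be i.i.d. samples, and let $\ell(w;z,z')$ be a pairwise loss with parameter $w\in\mathbb R^d$. As in GHH, the expected risk $\mathcal L(w)=\mathbb E\,\ell(w;z_1,z_2)$ is finite and has a minimizer $w^*$. For $m\ge2$, the empirical risk and the regularized empirical risk of the first $m$ samples are

$$
\mathcal L_m(w)=\frac1{m(m-1)}\sum_{\substack{i,j\le m\\ i\ne j}}\ell(w;z_i,z_j),
\qquad
R_m(w)=\mathcal L_m(w)+\frac{cV_m}{2}\|w\|^2 .
$$

Here $c>0$ and $V_m=\nu/\sqrt m$ with $\nu>0$. The bound (1) is written in the normalization $\nu=1$. We keep $\nu$ in order to cover any accuracy of order $1/\sqrt m$.

The risk $R_m$ is the average over $i\neq j$ of

$$
F_{i,j}(w)=\ell(w;z_i,z_j)+\frac{cV_m}{2}\|w\|^2 ,
$$

where the dependence on $m$ is suppressed. For a possibly random vector $w$, we write

$$
r_m=\mathbb E\Big[\inf_u R_m(u)\Big],\qquad
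D_m(w)=\mathbb E\,R_m(w)-r_m,\qquad
a=\frac c2\|w^*\|^2 .
$$

Expectations are over both the data and the algorithm. Thus $D_m(w)\geq0$ is the expected optimization error.

## Statistical Accuracy in Pairwise Learning

We first recall what $V_m$ measures, and then bound the error caused by a change of stage.

### Statistical Accuracy and Empirical Risk

**Definition 1 (Statistical accuracy).** *The numbers $V_m$ are statistical accuracies if, for each sample size $m$ under consideration,*

$$
\mathbb E\,\varepsilon_m\le V_m,
\qquad\text{where}\quad
\varepsilon_m=\sup_{w\in\mathbb R^d}|\mathcal L_m(w)-\mathcal L(w)| .
\tag{2}
$$

*A vector $w$ reaches the statistical accuracy of $R_m$ if $D_m(w)\le V_m$.*

GHH define $V_m$ through (2), for which they refer to Lei, Lin, and Tang (2018). We keep (2) as part of the setting throughout. Remark 4 shows that (1) is false without it. It also makes $r_m$ finite, since $\mathcal L(w^*)-V_m\le r_m\le\mathcal L(0)$.

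### Statistical Accuracy and Regularized Empirical Risk

The following bound is the only statistical step of the argument. It is proved in the Appendix.

**Theorem 1.** *For $m\le m'$ and any random vector $w$, which may depend on the data,*

$$
D_{m'}(w)\le D_m(w)+V_m+2V_{m'}+a\,(V_m-V_{m'}) .
\tag{3}
$$

**Remark 1.** *The proof uses neither convexity nor smoothness. For $m'=2m$, the error grows by at most $\big(1+\sqrt2+(1-\frac1{\sqrt2})a\big)V_m$. The corresponding bound of GHH has $4$ in place of $1+\sqrt2$.*

## Adaptive Doubly Stochastic Gradient Algorithm

This section recalls the algorithm of GHH and states its complexity.

### AdaDSG Algorithm

Fix $2\le m_0<n$. Let $m_k=\min\{2m_{k-1},n\}$, and let $K$ be the first index with $m_K=n$. Each inner step evaluates one pairwise gradient, so the total cost is $\sum_{k=1}^K T_k$.

**Algorithm 1: AdaDSG**

> **Input:** A vector $w_0$ with $D_{m_0}(w_0)\le V_{m_0}$, and iteration counts $T_1,\dots,T_K$.
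>
> For $k=1,\dots,K$, obtain $w_k$ by running $T_k$ steps of DSGD on $R_{m_k}$ from $w_{k-1}$.
>
> **Output:** $w_K$.

**Algorithm 2: Doubly stochastic gradient descent (DSGD) on $R_m$**

> **Input:** A starting point $w^0$, an iteration count $T$, and the strong convexity parameter $\mu$ of $R_m$.
>
> For $t=0,\dots,T-1$, draw a fresh uniform pair of distinct indices $i,j\le m$, and set $w^{t+1}=w^t-\gamma_t\nabla F_{i,j}(w^t)$ with $\gamma_t=\frac1{\mu(t+1)}$.
>
> **Output:** $w^T$.

### Complexity Analysis

We use the three assumptions of GHH at each stage $m\in\{m_1,\dots,m_K\}$. As in (1), the constants $L$ and $\bar c$ are common to all stages. The parameter $\mu$ may depend on the stage.

**Assumption 1 (Lipschitz smoothness).** *Each gradient $\nabla F_{i,j}$ is $L$-Lipschitz.*

**Assumption 2 (Strong convexity).** *For some $\mu\ge cV_m$ and all $u,w$,*

$$
R_m(u)\ge R_m(w)+\langle\nabla R_m(w),u-w\rangle+\frac\mu2\|u-w\|^2 .
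$$

**Assumption 3 (Bounded variance).** *At every step of the DSGD run started from $w^0$,*

$$
\mathbb E\|\nabla F_{i,j}(w^t)\|^2\le\bar c\,D_m(w^0).
$$

Assumption 3 is inequality (11) of GHH averaged over the data and the starting point. It is a strong condition, since it ties the gradient noise to the initial error. Set

$$
\kappa=\frac{L\bar c}{2c^2\nu^2}.
$$

The next lemma says that $q\kappa m$ steps divide the error by $q$.

**Lemma 1.** *Under Assumptions 1–3, let $D_m(w^0)<\infty$ and $q\ge2$. For every integer $T\ge\lfloor q\kappa m\rfloor$, DSGD satisfies $D_m(w^T)\le D_m(w^0)/q$.*

Theorem 1 determines the factor $q$ needed at each stage, which gives the main result.

**Theorem 2.** *Under Assumptions 1–3, put*

$$
\rho_k=\sqrt{m_k/m_{k-1}},\qquad q_k=4+(2+a)(\rho_k-1).
$$

*If $T_k\ge\lfloor q_k\kappa m_k\rfloor$ for all $k$, then the output of AdaDSG satisfies*

$$
\mathbb E\Big[R_n(w_K)-\min_u R_n(u)\Big]\le V_n .
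$$

*For $T_k=\lfloor q_k\kappa m_k\rfloor$, the total cost is at most*

$$
\frac{2\bar c n}{c\,\nu^2}\cdot
\frac{L\left(C+\left(1-\frac1{\sqrt2}\right)\frac c2\|w^*\|^2\right)}{c\sqrt2},
\tag{4}
$$

*where $C=2+\sqrt2$ if $n/m_0$ is a power of two, and $C=2+2\sqrt2$ in general.*

**Remark 2 (Recovery of the original theorem).** *Take $\nu=1$. Both values of $C$ are below $5$, and $2\bar cn/c$ is one of the entries of the maximum in (1). Hence (4) is at most (1), which proves Theorem 5 of GHH. Their own schedule is covered too. At a doubling stage, their Theorem 4 prescribes at least $\big(5\sqrt2+(\sqrt2-1)a\big)\kappa m_k$ steps, whereas $q_k=2+2\sqrt2+(\sqrt2-1)a$.*

**Remark 3 (Convexity).** *Assumption 2 is used only through the Polyak–Łojasiewicz inequality (8) below. Theorem 2 therefore also holds for nonconvex risks that satisfy (8) with $\mu\ge cV_m$.*

**Remark 4 (Condition (2) cannot be dropped).** *Take $d=c=\nu=1$, $m_0=2$, $n=4$ and $\ell(w;z,z')=\frac12(w-z)^2$. For $s>0$, let $z=2s$ with probability $1/3$ and $z=-s$ otherwise. Then $w^*=0$, and we may take $L=2$ and $\mu=3/2$.*

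*Start at the minimizer of $R_2$. It is an irrational multiple of $s$, so it differs from the minimizer of $R_4$, which is a rational multiple. Each later iterate is an average of sampled values $2z_i/3$. Thus the initial error is at least a positive constant times $s^2$, and all stochastic gradients have size at most $5s$. Assumptions 1–3 hold with constants independent of $s$, so the budget (1) is also independent of $s$.*

*After $T$ steps, however, the expected error is $s^2e_T$, with $e_T>0$ independent of $s$. For large $s$, no iteration count within the budget reaches $V_4$.*

## Conclusion

The linear complexity of AdaDSG follows from two short estimates. A change of stage leaves an error of at most $q_kV_{m_k}$, and $\lfloor q_k\kappa m_k\rfloor$ stochastic steps divide that error by $q_k$. Both estimates work with objective values, so neither the norm of an empirical minimizer nor the distance to it has to be controlled. Together they give the full bound of Gu, Huo, and Huang, with a smaller constant and for every sample size.

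## Appendix

### Proof of Theorem 1

For every fixed $v\in\mathbb R^d$,

$$
r_m\le\mathbb E\,R_m(v)=\mathcal L(v)+\frac{cV_m}2\|v\|^2 .
$$

Given $u\in\mathbb R^d$, let $v$ be the shorter of $u$ and $w^*$. In either case $\mathcal L(v)\le\mathcal L(u)$. Splitting $V_m$ into the nonnegative parts $V_{m'}$ and $V_m-V_{m'}$ gives

$$
r_m\le\mathcal L(u)+\frac{cV_{m'}}2\|u\|^2+a\,(V_m-V_{m'}).
\tag{5}
$$

This inequality is deterministic and holds for all $u$. For every realization of the data, its right side is at most $R_{m'}(u)+\varepsilon_{m'}+a(V_m-V_{m'})$. Taking the infimum over $u$ and then the expectation, we obtain

$$
r_m\le r_{m'}+V_{m'}+a\,(V_m-V_{m'}).
\tag{6}
$$

The regularization weight decreases, so $R_{m'}\le R_m+\varepsilon_m+\varepsilon_{m'}$ everywhere. Hence

$$
\mathbb E\,R_{m'}(w)\le\mathbb E\,R_m(w)+V_m+V_{m'} .
\tag{7}
$$

Adding (6) and (7) gives (3). ∎

### Proof of Lemma 1

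Minimizing both sides of Assumption 2 over $u$ gives

$$
\|\nabla R_m(w)\|^2\ge2\mu\big(R_m(w)-\min R_m\big).
\tag{8}
$$

Let $\mathbb E_t$ denote expectation given the data and the run up to $w^t$. The sampled gradient has conditional mean $\nabla R_m(w^t)$, and $\nabla R_m$ is $L$-Lipschitz. Therefore

$$
\mathbb E_t R_m(w^{t+1})\le R_m(w^t)-\gamma_t\|\nabla R_m(w^t)\|^2+\frac{L\gamma_t^2}2\,\mathbb E_t\|\nabla F_{i,j}(w^t)\|^2 .
$$

Write $d_t=D_m(w^t)$. Apply (8), subtract $\min R_m$, take expectations and multiply by $(t+1)^2$. By Assumption 3 and $L\bar c/(2\mu^2)\le\kappa m$,

$$
(t+1)^2d_{t+1}\le(t^2-1)\,d_t+\kappa m\,d_0 .
\tag{9}
$$

If $d_0=0$, Assumption 3 shows that the iterates almost surely do not move, and the claim holds. Otherwise, (9) at $t=0$ gives $\kappa m\ge1$, so $T\ge2$.

The quantity $(t^2-1)d_t$ vanishes at $t=1$, and by (9) it grows by at most $\kappa m d_0$ per step. Hence $(T^2-1)d_T\le(T-1)\kappa m d_0$. Since $T+1>q\kappa m$,

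$$
d_T\le\frac{\kappa m}{T+1}\,d_0\le\frac{d_0}q . \qquad ∎
$$

### Proof of Theorem 2

*Accuracy.* We show by induction that $D_{m_k}(w_k)\le V_{m_k}$. For $k=0$ this is the input condition. If it holds for $k-1$, then Theorem 1 and $V_{m_{k-1}}=\rho_kV_{m_k}$ give

$$
D_{m_k}(w_{k-1})\le\big(2\rho_k+2+a(\rho_k-1)\big)V_{m_k}=q_kV_{m_k}.
$$

Lemma 1 with $q=q_k$ completes the step.

*Cost.* The expression (4) equals $2\kappa n\big(\sqrt2\,C+(\sqrt2-1)a\big)$. If $n/m_0$ is a power of two, every $q_k$ equals $2+2\sqrt2+(\sqrt2-1)a$, and $\sum_{k=1}^K m_k\le2n$. This gives (4) with $C=2+\sqrt2$.

For arbitrary $n$, the sizes before the last stage sum to less than $2n$, so $\sum_{k=1}^K m_k\le3n$. Since $1<\rho_k\le\sqrt2$,

$$
m_k(\rho_k-1)=\frac{\rho_k^2}{\rho_k+1}\,(m_k-m_{k-1})\le2(\sqrt2-1)(m_k-m_{k-1}).
$$

The right side telescopes, and so

$$
\sum_{k=1}^K T_k\le\kappa n\big(12+2(\sqrt2-1)(2+a)\big)
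=2\kappa n\big(4+2\sqrt2+(\sqrt2-1)a\big).
$$

This is (4) with $C=2+2\sqrt2$. ∎
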